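# A Lower Bound for Policy Iteration under Every Batch Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly switching actions at "improvable" states. Many of its variants follow a *schedule*: a sequence of batches of states, drawn up without looking at the MDP, whose improvable members are switched one batch at a time. Howard's PI, Simple PI, Batch-Switching PI, the randomised variant of Mansour and Singh [1999], Random-Edge and Random-Facet all have this form. For MDPs with $n$ states and 2 actions, better schedules have given better bounds, down to $2^{O(\sqrt n)}$ expected iterations.

We show that no schedule has a bound polynomial in $n$. There is a constant $c>0$ and, for each large $n$, a single distribution over $n$-state, 2-action instances on which every schedule, deterministic or random, takes $2^{n^c}$ iterations with overwhelming probability. Batches may have any size, may overlap, and may recur in any order, and a batch with no improvable state costs nothing. The complexity of the best random schedule is therefore $2^{n^{\Theta(1)}}$.

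## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] describes an agent that collects rewards while moving at random between states. It consists of a set $S$ of $n$ states, a set $A$ of actions, rewards $R(s,a)$, transition probabilities $T(s,a,s')$, and a discount factor $\gamma\in[0,1)$. We take $A=\{0,1\}$ throughout. A *policy* $\pi:S\to A$ gives state $s$ the value

$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,\pi(s_t))\ \Big|\ s_0=s\Big].$$

The planning problem is to find a policy that maximises all these values at once.

Policy Iteration (PI) [Howard, 1960] does so by switching actions at improvable states until none remain. Its running time depends on which states it switches. Kalyanakrishnan *et al.* [2016] obtained an exponentially better bound by organising the states into batches. Their Batch-Switching Policy Iteration (BSPI) needs $O(1.6479^n)$ iterations, against the bound of $O(2^n/n)$ for switching everything. BSPI uses disjoint batches of equal size in a fixed order of priority. It is natural to ask how much more the idea can give. Could overlapping batches, batches of many sizes, or a cleverer order make PI polynomial?

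We prove that they cannot. We allow *any* sequence of batches chosen independently of the MDP, and charge only for batches in which a switch occurs. Theorem 11 gives a lower bound of $2^{n^c}$ iterations for all such schedules. Since Random-Facet is itself a random schedule, the bound is tight up to the value of $c$.

Like earlier lower bounds, ours makes PI operate a counter. The usual constructions rely on a particular rule to move low bits before high ones, whereas an arbitrary schedule can neglect any states for as long as it likes. We spread each component of the counter over many randomly named states. A component responds once enough of its states have been visited, and higher bits demand slightly more. The main difficulty is that neglected states retain old actions, which may give a high bit a head start. We remove this advantage using random masks and a hash function, both computed inside the MDP.

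The result concerns *strong* bounds, which depend on $n$ alone. Our transition probabilities come from a limiting argument, and we do not claim that they have polynomial bit-length.

Section 2 defines schedules and reviews earlier work. Section 3 develops three tools, and Section 4 uses them to build the counter. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Policy Iteration

**Policy Evaluation.** The values of $\pi$ solve the equations $V^\pi(s)=Q^\pi(s,\pi(s))$, where

$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s').$$

We call $Q^\pi(s,1)-Q^\pi(s,0)$ the *gap* of $s$. A state *prefers* 1 if its gap is positive, and prefers 0 if its gap is negative.

**Policy Improvement.** The improvable states, $\mathbf{IS}(\pi)$, are those that prefer the action $\pi$ does not take. A policy is optimal exactly when this set is empty. Switching any non-empty subset of it yields a strictly dominating policy [Puterman, 1994], so no policy is visited twice.

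**Definition 1** (Schedule)**.** *A schedule is a sequence $B_1,B_2,\ldots$ of subsets of $S$, called batches, in which every state occurs infinitely often. A random schedule is one drawn independently of the MDP and the initial policy.*

> Algorithm **Scheduled PI**
> Input: a schedule and an initial policy $\pi$.
> **For** $t=1,2,\ldots$:
> &emsp;**If** $\mathbf{IS}(\pi)=\emptyset$, **Return** $\pi$.
> &emsp;Switch the action of $\pi$ at every state in $B_t\cap\mathbf{IS}(\pi)$.

Each $t$ is a *step*. Only steps that change $\pi$ require a new evaluation, and only these count as *iterations*.

**Proposition 2** (Familiar schedules)**.** *Howard's PI, state-by-state sweeps, Random-Edge, the Mansour–Singh variant, BSPI with any batch size (including Simple PI), and Random-Facet are instances of Scheduled PI.*

*Proof.* For the first four, take respectively $B_t=S$, singletons in cyclic order, independent uniform singletons, and independent uniform subsets.

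BSPI partitions $S$ into $S_1,\ldots,S_m$ and switches the improvable states of the last part that has any. Let $U_{m+1}$ be the empty sequence, and let $U_j=(U_{j+1}S_j)^{2^n}U_{j+1}$. By induction, $U_j$ imitates BSPI until $S_j\cup\dots\cup S_m$ has no improvable state, and then changes nothing. Repeating $U_1$ gives the schedule.

For Random-Facet, repeat $U(S)$, where $U(\emptyset)$ is empty and $U(X)=U(X\setminus\{s\})\,\{s\}\,U(X\setminus\{s\})$. Here $s$ is uniform in $X$, and the two subsequences are drawn independently. □

**Complexity of Policy Iteration.** Mansour and Singh [1999] proved bounds of $O(2^n/n)$ for Howard's PI and $O(1.7172^n)$ for their randomised variant. BSPI improved on both, and Taraviya and Kalyanakrishnan [2019] improved it further by randomising within batches. Random-Facet takes $2^{O(\sqrt n)}$ expected iterations [Ludwig, 1995; Gärtner, 2002]. Hansen and Zwick [2026] recently lowered the constant in this exponent with an adaptive algorithm.

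Lower bounds have mostly been proved one rule at a time. Exponential bounds are known for Simple PI [Melekopoglou and Condon, 1994], for Cunningham's round-robin rule [Avis and Friedmann, 2017], and for Howard's PI [Fearnley, 2010; Hollanders *et al.*, 2012]. The last now holds even with two actions per state [Zhong and Ye, 2026]. Friedmann *et al.* [2011] proved bounds of the form $2^{n^{\Omega(1)}}$ for Random-Edge and Random-Facet, using a separate construction for each. For their own rules, these results are quantitatively stronger than ours.

Closest in aim is the work of Disser and Mosis [2023], who treat combinations of three classical pivot rules, and of Disser *et al.* [2026], who treat deterministic rules based on rankings of the improving switches. Their classes are incomparable with ours. They admit some rules that consult values, but they switch one state at a time, and include neither Random-Edge nor Random-Facet.

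Our construction borrows several ideas. The locks below descend from the cycle gadgets of Friedmann [2009] and Fearnley [2010]. Fearnley and Savani [2015] evaluate circuits inside MDPs. Letting high bits flip random sets of low coordinates goes back to the abstract cubes of Matoušek [1994]. Our threshold formula is that of Valiant [1984].

## 3 Networks, Gates, and Locks

**Networks.** It is convenient to design with equations whose coefficients may be negative. A *network* has variables $v_1,\ldots,v_m$. Each has either one affine *form* in these variables, or two, numbered 0 and 1. A policy chooses a form for each variable, and its values solve the equations "variable = chosen form". The gap of a two-form variable is form 1 minus form 0. Call an undiscounted MDP *terminating* if every policy stops with probability 1.

**Lemma 3** (Realisation)**.** *Suppose that, after the variables are rescaled by positive constants, each form can be written as $c+\sum_j(\beta_j+\zeta_j)v_j$ with*

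$$\beta_j\ge0,\qquad \lambda:=1-\sum_j\beta_j>0,\qquad \sum_j|\zeta_j|\le\frac{\lambda}{2m+2}.$$

*Then every policy has unique values, and there is a terminating MDP with $m+1$ states whose gaps have the same signs under every policy.*

*Proof.* The values are unique because each form's coefficients have absolute sum below 1. Add a variable $v_0$ with the form 0, and turn each form into an action with reward $c$. The action moves to $j\ge1$ with probability $\beta_j+\zeta_j+\lambda/(2m+2)$, moves to 0 with probability $\lambda/(2m+2)-\sum_j\zeta_j$, and stops with probability $\lambda/2$. Then $V(0)=\sum_{j\ge0}V(j)/(2m+2)$, so the action has value

$$V(0)+c+\sum_j(\beta_j+\zeta_j)\,(V(j)-V(0)).$$

Hence $V(j)-V(0)=v_j$, and the gaps agree. □

**Gates.** Let $q^\star=(\sqrt5-1)/2$.

**Lemma 4** (Sharp threshold [Valiant, 1984])**.** *For $0<\delta<1/10$ and $\Lambda\ge1$, there is a read-once AND/OR formula $F$ with $\mathrm{poly}(\Lambda/\delta)$ leaves and the following property. Let the leaves be true independently with probability $q$. Except with probability $2^{-\Lambda}$, $F$ is true if $q\ge q^\star+\delta/2$, and false if $q\le q^\star-\delta/2$.*

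*Proof.* An OR of two binary ANDs maps $q$ to $f(q)=1-(1-q^2)^2$. Since $f(q)-q=q(1-q)(q^2+q-1)$, the distance from $q^\star$ grows geometrically until $q$ leaves $[1/8,7/8]$. After that, use $f(q)\le2q^2$ and $1-f(q)\le4(1-q)^2$. Thus $O(\log(\Lambda/\delta))$ compositions suffice. □

Evaluating $F$ from left to right with short-circuiting gives a *program*. Each leaf $s$ has successors $s^0$ and $s^1$, each of which is a later leaf or a *verdict*, true or false. Suppose each leaf is misread independently with probability $\nu\in(0,1/2)$. Then:

- **(P1)** As $\nu\to0$, the probability of the correct verdict tends to 1.
- **(P2)** The verdict true is strictly more likely from $s^1$ than from $s^0$.

(P2) holds because $F$ is monotone and depends on every leaf, and every reading has positive probability.

**Locks.** A *lock* has an input $\Delta$, a small parameter $\eta>0$, and $N$ *gates*. For now, a gate $g$ is simply true or false, and carries a *signal* $e_g$. The lock's output $w$ is a two-form variable, called its *master*:

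$$\rho=(1-\eta)w+\eta\Delta,\qquad v_g=\begin{cases}\rho&g\text{ true}\\ \eta e_g&g\text{ false,}\end{cases}\qquad w=\begin{cases}0&\text{form 0 (off)}\\ \dfrac{\rho+\sum_gv_g}{N+1}&\text{form 1 (on).}\end{cases}$$

The gap of gate $g$ is $\rho-\eta e_g$. The lock is *closed* if its master is on and all its gates are true. Let $W$ be the set of false gates, and put

$$\Sigma=(N+1-|W|)\Delta+\sum_{g\in W}e_g .$$

**Proposition 5** (Lock)**.** *Fix $\Delta$, and let each $e_g$ be a fixed affine function of $w$. As $\eta\to0$, the output tends to $\Delta$ if the lock is closed, and to 0 otherwise. With the $e_g$ evaluated at this limit, the following hold for small $\eta$.*

*(a) If $|\Delta|>N\max_g|e_g|$, or if the lock is closed and $\Delta\neq0$, then the gaps of the master and of all gates have the sign of $\Delta$.*

*(b) If the master is off, its gap is $\eta\Sigma/(N+1)$, and gate $g$ has gap $\eta(\Delta-e_g)$.*

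*Proof.* Setting $w=0$ gives (b), and hence (a) when the master is off. If the master is on, then

$$\big(|W|+\eta(N+1-|W|)\big)\,w=\eta\Sigma .$$

For $W=\emptyset$ this gives $w=\rho=\Delta$, and all gaps tend to $\Delta$. Otherwise $w/\eta\to\Sigma/|W|$. The gaps are then $w$ and $(1-\eta)w+\eta(\Delta-e_g)$, which have the sign of $\Delta$ under the hypothesis of (a). □

By (b), a single false gate with a very negative signal keeps a lock open, even if $\Delta>0$. This is how low bits will hold back high ones.

## 4 The Counter

Let $d$ be large. Fix

$$\delta=\frac1{100d},\qquad \Lambda=d^3,\qquad \epsilon_i=\frac18-3i\delta\quad(1\le i\le d),$$

a prime $p\in[100d^2,200d^2]$, and the formula $F$ of Lemma 4.

**Runs and Epochs.** We first describe the intended behaviour. There are $d$ *levels*, and level $i$ has six locks $(i,1),\ldots,(i,6)$. A *run* of level $i$ has six *stages*. Stage $k$ ends with an *epoch* in which lock $(i,k)$ is *pending*, that is, being closed. Usually this epoch is the whole stage. If $i\ge2$ and $k\in\{2,5\}$, it is preceded by a complete run of level $i-1$, during which lock $(i,k)$ is *waiting*. One run of level $d$ is thus a fixed list of $E=6(2^d-1)$ epochs.

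In a given epoch we use the following terms.

- Level $i$ is *enabled* if a run of it is in progress, or ended with the preceding epoch. In the latter case it is in stage 7. In stage $k$, its first $k-1$ locks are *done*.
- Level $i$ is *flushing* if level $i+1$ is in stage 3 or 6.
- Enabled and flushing levels are *live*, and the others are *dormant*. The live levels form an interval, denoted $\{\ell,\ldots,d\}$.
- The *type* of the epoch is the pair consisting of the lowest enabled level and its stage.
- The *address bit* $a_i$ is 1 if level $i$ is enabled and in stage 4 or later, and 0 otherwise.

Every level above $\ell$ is in stage 2, 3, 5 or 6. Therefore,

$$\text{for }l>\ell,\text{ the bit }a_l\text{ is the same as in the preceding epoch.}\tag{1}$$

**Inputs.** We now define the network. Let $w_{i,k}$ be the output of lock $(i,k)$. Starting from $w_{d,0}=L_d=1$, define the expressions

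$$\iota_{i,k}=w_{i,k-1}-w_{i,k}\ \ (1\le k\le6),\qquad \iota_{i,7}=w_{i,6},\qquad \hat a_i=w_{i,3},$$

$$w_{i-1,0}=\iota_{i,2}+\iota_{i,5},\qquad L_{i-1}=\iota_{i,2}+\iota_{i,3}+\iota_{i,5}+\iota_{i,6}.$$

The intention is that $\hat a_i=a_i$, and that $w_{i,0}$, $L_i$ and $\iota_{i,k}$ indicate whether level $i$ is enabled, live, and in stage $k$, respectively. For a large $\Gamma$ and a small $\theta>0$, lock $(i,k)$ has input

$$\Delta=(\Gamma+1)w_{i,k-1}-\Gamma w_{i,0}-\theta(1-w_{i,0}).\tag{2}$$

**Guards.** Every lock has one *plain* gate. If the lock never waits, this is its only gate, and its signal is 0.

Now fix a lock $(i,k)$ that does wait, and let $\mathcal T$ be the set of types that occur during its wait. The lock has an additional gate, called a *guard*, for each $(j,m)\in\mathcal T$ and $y,y'\in\{0,\ldots,p-1\}$. Define the hash

$$h_{j,y}=\sum_{j<l<i}(y^l\bmod p)\,a_l .$$

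Guard $(j,m,y,y')$ is *active* when its lock is waiting, the type is $(j,m)$, and $h_{j,y}\equiv y'\pmod p$. So $p$ guards are active in each epoch of a wait. Two such epochs of the same type $(j,m)$ differ in $(a_l)_{j<l<i}$, and distinct polynomials of degree below $d$ agree at no more than $d$ points. Hence

$$\text{two different epochs of one wait share at most }d\text{ active guards.}\tag{3}$$

The hash is computed by *decoders*, which are private to the lock. Let $\hat h$ be $h$ with $\hat a_l$ in place of $a_l$. Let $\iota'$ equal $\iota$, except that $\iota'_{i-1,1}=w_{i,k-1}-w_{i-1,1}$. For each $(j,m)\in\mathcal T$, each $y$, and each integer $0\le r\le dp$, there are two decoders. Both are variables whose form 0 is zero. Their forms 1 are

$$4(\hat h_{j,y}-r)+2+\iota'_{j,m}\qquad\text{and}\qquad4(\hat h_{j,y}-r)+2 .$$

Let $D_r$ be the first decoder minus the second. For $g=(j,m,y,y')$, let $\chi_g$ be the sum of $D_r-D_{r+1}$ over all $r<dp$ with $r\equiv y'\pmod p$. If the decoders use form 1 exactly when $h_{j,y}\ge r$, then

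$$\chi_g=\iota'_{j,m}\cdot[\,h_{j,y}\equiv y'\ (\mathrm{mod}\ p)\,],\tag{4}$$

where brackets denote an indicator. The guard's signal is

$$e_g=\sum_{(j',m')\in\mathcal T}C^{2j'-1}\iota'_{j',m'}-C^{2j}\chi_g\tag{5}$$

for a large constant $C$. The plain gate's signal is (5) without its last term.

**Masks.** Each gate $g$ is implemented by a copy of the program for $F$. Its leaves are variables, and $v_g$ is the first of them. The verdict true is $\rho$. The verdict false is an *exit* variable, with the single form $\eta e_g$.

Independently, each leaf $s$ of level $i$ is declared *dead* with probability $1-q^\star/(1-\epsilon_i)$. It also receives independent uniform bits $\phi_{s,l,0}$ and $\phi_{s,l,1}$, its *pads of index $l$*, for each $l>i$. If the leaf uses form $x_s$, its *masked bits* in a given epoch are

$$x^{(l)}_s=x_s\oplus\bigoplus_{l'>l}\phi_{s,l',a_{l'}}\qquad(i\le l\le d).$$

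The leaf is *true* if it is not dead and $x^{(i)}_s=1$. The gate is true if its leaves satisfy $F$. A gate of level $i$ therefore tolerates about an $\epsilon_i$ fraction of zero bits, and higher levels tolerate fewer.

The masks are applied by *routers*. Write $\bar s^{\,b}=(1-\nu)s^b+\nu s^{1-b}$. A dead leaf has the single form $\bar s^{\,0}$. Any other leaf has its own variables $\psi_{l,b}$, for $i\le l\le d$ and $b\in\{0,1\}$. Form $b$ of the leaf is $\psi_{d,b}$, and $\psi_{i,b}=\bar s^{\,b}$. For $l>i$, the variable $\psi_{l,b}$ is a router, whose form $b'$ is

$$\psi_{l-1,b'}-P\Big([\,b'\ne b\oplus\phi_{s,l,\hat a_l}\,]+4b\,(L_l-L_{l-1})\Big).\tag{6}$$

The bracket here is the affine function of $\hat a_l$ that agrees with the indicator at 0 and 1. Number the router pairs of a lock $1,\ldots,H$, working backwards from the verdicts, and let pair $r$ use $P=100^r$. Add the term $-100^{H+1}(1-L_i)$ to form 1 of the master.

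Finally, in the forms of the leaves, the $\psi$'s and the master, multiply the coefficients of the lock's own variables by $1-\kappa$. Each lock has its own small parameters $\eta,\nu,\kappa>0$.

**Targets.** We call masters, decoders and routers *relays*. In each epoch, every gate and every two-form variable has a *target*.

- A master has target 1 if and only if its lock is done or pending.
- A gate has target 1 if and only if its lock is done or pending, or it is an active guard.
- A decoder has target $[h_{j,y}\ge r]$, and router $\psi_{l,b}$ has target $b\oplus\phi_{s,l,a_l}$.
- For a leaf of a live level $i$, the target is the form that makes $x^{(i)}_s$ equal its gate's target.
- For a leaf of a dormant level, the target is the form that makes $x^{(\ell)}_s=0$.

**Definition 6** (Regular policy)**.** *A policy is regular for an epoch if:*

*(R1) every relay whose target is unchanged from the preceding epoch (in the first epoch, every relay) is at its target;*

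*(R2) all gates of done locks are true;*

*(R3) the pending lock has a false gate, and every waiting lock has a false active guard.*

**Lemma 7** (Targets are preferred)**.** *The parameters can be chosen so that the network satisfies the hypothesis of Lemma 3, and so that, in every epoch and under every regular policy, every two-form variable prefers its target.*

*Proof.* There are finitely many epochs and policies, so it suffices to show that each is handled by all sufficiently extreme parameters, chosen in a fixed order. We first check the signs at the *nominal* outputs, which are $\Delta$ for closed locks and 0 for the others. We then choose $\eta,\nu,\kappa$.

*Nominal outputs.* By (R1), a master can be on only if its lock is done, pending, or in the flushing level. Apply (2), (R2) and (R3) from the top level down.

- In an enabled level, $w_{i,0}=1$. Done locks output 1 and the others output 0. Done, pending and waiting locks have $\Delta=1$, and later locks have $\Delta=-\Gamma$.
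- In the flushing level, $w_{i,0}=0$ and $\Delta=(\Gamma+1)w_{i,k-1}-\theta$. All outputs lie in $[-\theta(\Gamma+2)^6,0]$.
- In dormant levels, all outputs are 0.

So $\iota$, $\hat a$ and $L$ have their intended values up to $O(\theta)$. They are exact when they involve no output of the flushing level. Also $|\iota'|\le1+O(\theta)$. Thus for small $\theta$, every decoder prefers its target, and $|\chi_g|\le K:=4d(4dp+5)$ whichever forms the decoders use.

Let $N$ be the largest number of gates in a lock. Choose $C>2\max(K,N+1)$, then $\Gamma>N(14d+K)C^{2d}$, and then $\theta$ small.

*Routers and dormant levels.* In the limit, verdicts have absolute value at most 1. Router pair $r$ changes a value by at most $6\cdot100^r$. Hence $|\psi_{l-1,b'}|\le P/10$ in (6), and every router prefers its target. For the same reason, the added term makes every dormant master prefer 0.

By (1) and (R1), routers with $l>\ell$ are at their targets, and their penalties in (6) vanish. A dormant leaf therefore chooses between $\psi_{\ell,0}$ and $\psi_{\ell,1}$, according to $x_s^{(\ell)}$. Since

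$$\psi_{\ell,0}-\psi_{\ell,1}\ge\big(4-1-\tfrac15-O(\theta)\big)P>0,$$

the leaf prefers its target.

*Live levels.* Here all routers have $l>\ell$, so for $\nu=\kappa=0$ the lock is that of Proposition 5. For small $\nu>0$ and $\kappa=0$, (P2) shows that a leaf's gain from making $x_s^{(i)}=1$ is a positive multiple of its gate's gap. So we need only check gates and masters. There are five cases.

1. *A done lock* is closed with $\Delta=1$, and Proposition 5(a) applies.

2. *A later lock of an enabled level* has $\Delta=-\Gamma$ and $|e_g|\le(14d+K)C^{2d}$, so (a) applies.

3. *The pending lock* has $\Delta=1$, and its signals vanish, so (a) applies. This is clear if the lock never waits. Otherwise the type is $(i-1,7)$, and every $\iota'$ indexed by $\mathcal T$ is 0. The bits $a_l$ with $l<i$ are unchanged from the preceding epoch, so (R1) gives (4), and $\chi_g=0$.

4. *For a flushing lock*, the bits $a_l$ with $l<i$ are 0 in this epoch and the preceding one, so (4) holds again. Over $\mathcal T$, only $\iota'_{i-1,1}=w_{i,k-1}$ can be non-zero. Thus $|e_g|\le C^{2d}|w_{i,k-1}|$, while $\Delta<-\Gamma|w_{i,k-1}|$. Once more (a) applies.

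5. *A waiting lock* has $\Delta=1$ and its master off. Let the type be $(j_0,m_0)$, and put $M=C^{2j_0-1}$. The sum in (5) is $M+O(\theta)$. For guards with $j<j_0$, we have $C^{2j}|\chi_g|<M/2$. For guards with $j\ge j_0$, (1) and (R1) give (4), so $\chi_g$ indicates whether $g$ is active. Hence active guards have $e_g=M-CM+O(\theta)<0$, and all other gates have $1<e_g<3M/2$. Some active guard is false, so $\Sigma\le\frac32(N+1)M-CM<0$. Proposition 5(b) gives the required signs.

*The small parameters.* Order the locks by decreasing $i$, and then by increasing $k$. Fix a tolerance on the outputs that preserves the strict inequalities above. We choose parameters from the last lock to the first, maintaining the following invariant. In the subnetwork formed by all decoders and the locks already treated, with earlier outputs replaced by their nominal values, all gaps have the required strict signs and all outputs are strictly within tolerance.

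Consider the next lock. The values in the subnetwork are affine functions of its output, with coefficients that do not depend on its parameters. The same is then true of its signals, as Proposition 5 requires. Take $\eta$ small, then $\nu$, then $\kappa$. By continuity, the lock's gaps have the signs found above. Its output is as close to nominal as we wish, so the invariant persists.

*Realisability.* Give the decoders scale 1, and the last lock a large scale $Z$ that does not depend on any $\eta,\nu,\kappa$. Give every other lock $Z/\kappa'$ times the scale of its successor, where $\kappa'$ is the successor's $\kappa$. Multiply each variable by its scale. In Lemma 3, let the $\beta_j$ be the coefficients internal to a lock, and the $\zeta_j$ all others.

Decoders and exits then have $\lambda=1$, the variable $\rho$ has $\lambda=\eta\ge\kappa$, and all other forms have $\lambda\ge\kappa$. A decoder's coefficients are multiplied by at most $1/Z$, and a lock's coefficients on earlier outputs by at most $\kappa/Z$. Only exits refer to later locks or to decoders. Each such coefficient is $\eta$ times a number fixed before $\eta$ is chosen. So the hypothesis of Lemma 3 holds. □

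**The MDP.** Apply Lemma 3. Then replace each relay by a copy of the program for $F$, with no dead leaves or masks. Its leaves are 2-action states, misread with probability $\nu_0$, and its verdicts execute the relay's two actions. We regard $F$, applied to the actions at these leaves, as the relay's action. For small $\nu_0$, (P1) shows that all non-zero gaps keep their signs. By (P2), each leaf of a relay prefers what the relay prefers.

Represent stopping by an absorbing state. Discount by a $\gamma<1$ close enough to 1 to preserve all non-zero signs, and duplicate the action of each one-action state. The resulting MDP has at most $d^{c_0}$ states, for an absolute constant $c_0$. Its only improvable states are leaves, of gates or of relays. Give each relay leaf the target of its relay. Then

$$\text{under a regular policy, step }t\text{ moves every leaf in }B_t\text{ to its target, and changes nothing else.}\tag{7}$$

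Dead leaves are an irrelevant exception, and we will treat them as if they also moved.

Given $n$, let $d=\lfloor n^{1/(2c_0)}\rfloor$, and add absorbing states to reach $n$ in all. Give every leaf an independent uniform *name* in $S$. The names are distinct with probability at least $1/2$. Our distribution conditions on this event, and gives the other states the remaining names. In the initial policy, gate leaves take independent uniform actions, and relay leaves take their targets for the first epoch.

## 5 Every Schedule Is Slow

Fix a schedule, and for now do not condition on distinct names. We study an *ideal process*, which involves only the gate leaves. At step $t$, every leaf whose name lies in $B_t$ moves to its target. The current epoch ends at the first step after which all gates of the pending lock are true, and the next epoch starts at that time. We will show at the end that PI follows this process.

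Let $z(u,t)$ be the fraction of states that occur in none of $B_{u+1},\ldots,B_t$. For $\alpha\le u\le t$, define

$$\mu_\alpha(u,t)=z(u,t)-\tfrac12z(\alpha,t).$$

This quantity is non-increasing in $\alpha$ and $t$, and non-decreasing in $u$. It is at least $z(u,t)/2$.

Consider a run of level $i$ that starts at time $\alpha$, and a gate $g$ of that level. Let $\omega_g(t)$ be $\frac12z(\alpha,t)$ plus the fraction of states whose last occurrence in $(\alpha,t]$ came while $g$ had target 0. The run is *accurate* if every such gate satisfies the following at all times from $\alpha$ to the end of the epoch in which its lock is pending:

$$\omega_g(t)\le\epsilon_i-\delta\ \Rightarrow\ g\text{ is true},\qquad\qquad \omega_g(t)\ge\epsilon_i+\delta\ \Rightarrow\ g\text{ is false}.$$

The same names and pads serve exponentially many runs, and the start of a run depends on them. We first handle fixed starting times, and later show that few starting times are possible. A *guess* for a run of level $i$ is a list of times $\alpha_d=0,\alpha_{d-1},\ldots,\alpha_i$. It is *correct* if these are the starting times of the enclosing runs and of the run itself.

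**Lemma 8** (Fresh masks)**.** *For each run and each fixed guess, the probability that the guess is correct and the run is inaccurate is at most $2^{-d^3+O(d)}$.*

*Proof.* Describe a run of level $l$ by the bits $x^{(l)}_s$ of the leaves in levels up to $l$. By the definition of the targets, their evolution is determined by the starting time, their starting vector, the names, the dead leaves, and the pads of index at most $l$. Moreover, the pads $\phi_{s,l,b}$ play no part until the run of level $l-1$ with $a_l=b$ starts.

Define vectors $X_d,\ldots,X_i$ as follows. Let $X_d$ be the initial actions. Given $X_l$, start a run of level $l$ from $X_l$ at the *guessed* time $\alpha_l$. Stop it when the relevant run of level $l-1$, say the one with $a_l=b$, starts. Let $Y$ be the bits $x^{(l)}_s$ of levels below $l$ at that moment, or zero if it never comes. Put $X_{l-1}=Y\oplus(\phi_{s,l,b})_s$.

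We claim that $X_l$ is uniform, and independent of the names, the dead leaves, and the pads of index at most $l$. This holds for $l=d$. If it holds for $l$, then $(\phi_{s,l,b})_s$ is jointly independent of $Y$, the names, the dead leaves and the lower pads, which gives the claim for $l-1$.

When the guess is correct, the run in question coincides with the run started from $X_i$ at time $\alpha_i$. So it suffices to bound the probability that the latter is inaccurate.

Fix a lock of level $i$. Condition on the data determining this run, except for the names, deaths and starting bits of that lock's leaves. These leaves have no influence before their lock is pending. The epochs are therefore now fixed up to the start of that one, which we extend for ever, and each $\omega_g(t)$ is a fixed number. At time $t$, the leaves of $g$ are independent, and each is true with probability

$$q^\star\cdot\frac{1-\omega_g(t)}{1-\epsilon_i}.$$

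By Lemma 4, accuracy fails for $g$ at time $t$ with probability at most $2^{-d^3}$. Nothing changes except when a state occurs for the first time in an epoch, so at most $En+1$ times need checking. A union bound over these times and the $\mathrm{poly}(d)$ gates completes the proof. □

Accuracy ensures that the pending lock always closes before a waiting lock can escape.

**Lemma 9** (Races)**.** *Suppose an epoch starts at time $u$, and all runs in progress are accurate. Let its pending lock belong to a run of level $j$ that started at time $\alpha$.*

*(i) The epoch ends no later than the first $t$ with $\mu_\alpha(u,t)\le\epsilon_j-\delta$.*

*(ii) The plain gate of the pending lock is false at time $u$. If the epoch ends at $t$, then $\mu_\alpha(u,t)<\epsilon_j+\delta$ and $z(u,t)\le1/4$.*

*(iii) At time $u$, and at every later time before the epoch ends, each waiting lock has a false active guard.*

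*Proof.* All gates of the pending lock have target 1 in this epoch, so $\omega_g(t)\le\mu_\alpha(u,t)$. This gives (i). Such a $t$ exists because every state recurs.

The plain gate had target 0 earlier in the run, so for this gate $\omega_g(t)=\mu_\alpha(u,t)$. Since $\mu_\alpha(u,u)\ge1/2$ and $\epsilon_j+\delta\le1/8$, we get (ii).

For (iii), consider a waiting lock of level $i>j$, whose run started at $\alpha'\le\alpha$. Before the epoch ends, (i) gives $\mu_{\alpha'}(u,t)\ge\mu_\alpha(u,t)>\epsilon_j-\delta$. By (3), at most $d$ of the $p$ currently active guards had target 1 in any one earlier epoch of that run. The average of $\omega_g(t)$ over the active guards is therefore at least

$$(1-d/p)\,\mu_{\alpha'}(u,t)\ \ge\ \mu_{\alpha'}(u,t)-\delta\ >\ \epsilon_j-2\delta\ \ge\ \epsilon_i+\delta .$$

So one of them is false. □

There is no bound on the number of steps in an epoch. Nevertheless, a run can start at only a limited number of places.

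**Lemma 10** (Few guesses)**.** *Each run has a set of at most $((E+1)n^4)^d$ guesses, depending only on the schedule, that contains the correct guess whenever all runs starting earlier are accurate.*

*Proof.* Let a run of level $i\ge2$ start at $\alpha$. It suffices to list at most $(E+1)n^4$ possible starting times for each of its two runs of level $i-1$.

An epoch can end only when some state occurs for the first time since the epoch began. Given its start, there are thus at most $n$ possibilities for its end. This accounts for stages 1, 3 and 4. It remains to show that stage 2, given its start $\sigma_0$, has at most $(E+1)n$ possible ends.

Let $\sigma_{k+1}$ be the least $t>\sigma_k$ with $\mu_\alpha(\sigma_k,t)\le\epsilon_i+\delta$. We claim that the $k$th epoch of the enclosed run ends by $\sigma_k$. By induction, it starts at some $u\le\sigma_{k-1}$. Its pending lock belongs to a run of level $j<i$ that started at some $\alpha'\ge\alpha$. Then

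$$\mu_{\alpha'}(u,\sigma_k)\le\mu_\alpha(\sigma_{k-1},\sigma_k)\le\epsilon_i+\delta\le\epsilon_j-\delta,$$

and the claim follows from Lemma 9(i).

The epoch in which lock $(i,2)$ is pending therefore starts at some $u\in[\sigma_k,\sigma_{k+1})$ with $0\le k\le E$. By Lemma 9(ii), its end $t$ satisfies $\mu_\alpha(\sigma_k,t)\le\mu_\alpha(u,t)<\epsilon_i+\delta$, so $t\ge\sigma_{k+1}$. Now $t$ is the first occurrence of some state after $u$. It is therefore also the first occurrence of that state at or after $\sigma_{k+1}$, and is determined by $k$ and the state. □

**Theorem 11** (Lower bound for every schedule)**.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is a distribution over $n$-state, 2-action MDPs and initial policies with the following property. Under every schedule, PI takes at least $2^{n^c}$ iterations with probability at least $1-2^{-n^c}$.*

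*Proof.* If some run of the ideal process is inaccurate, consider the one that starts first. Its correct guess is among the $2^{O(d^2)}$ guesses of Lemma 10. There are fewer than $2^d$ runs, so by Lemma 8, all runs are accurate except with probability $2^{-d^3+O(d^2)}$. In that case Lemma 9 shows that all $E$ epochs end, and that at least three quarters of the states occur in each.

The ideal process does not depend on the names of the relay leaves. Condition on that process, and fix an epoch and a relay. Give the target to those leaves of the relay that occur in the epoch, and the opposite action to the rest. By Lemma 4, $F$ evaluates to the target except with probability $2^{-d^3}$. By monotonicity, it then does so whatever the remaining leaves hold. Take a union bound over all epochs and relays. Finally, conditioning on distinct names at most doubles the total failure probability, which remains $2^{-d^3+O(d^2)}$.

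Suppose no failure occurs. We show by induction on the steps that PI agrees with the ideal process on the gate leaves, and that its policy is regular for the current epoch. This holds initially, by Lemma 9(ii).

Under a regular policy, (7) shows that the next step agrees with the ideal process. Leaves move only towards their targets, so within an epoch (R1) and (R2) persist by monotonicity. (R3) holds by the definition of the epoch's end and by Lemma 9(iii). When the epoch ends, every relay is at its target and all gates of the pending lock are true. By (1), the masks of levels that remain enabled do not change. Hence (R1) and (R2) hold for the next epoch, and Lemma 9(ii) and (iii) supply (R3).

In each epoch a plain gate turns from false to true, so each epoch contains an iteration. PI therefore takes at least $E\ge2^d$ iterations. Since $d=\lfloor n^{1/(2c_0)}\rfloor$, any $c<1/(2c_0)$ will do. □

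**Consequences.** Averaging over a random schedule gives a fixed MDP and initial policy on which that schedule takes $2^{n^c}$ iterations with probability at least $1-2^{-n^c}$. Together with the upper bound for Random-Facet, this shows that the least worst-case expected number of iterations, over all random schedules, is $2^{n^{\Theta(1)}}$.

Because the distribution does not depend on the schedule, any collection of fewer than $2^{n^c}$ schedules has a common hard instance. For example, there is one instance on which BSPI is slow for every batch size from 1 to $n$, so trying all of them in parallel does not help.

## 6 Conclusion

Batching has led to better bounds for PI, and we have determined how far it can go. No choice of batches and no order of visiting them, if fixed in advance or drawn at random, yields fewer than $2^{n^c}$ iterations in the worst case. A strongly polynomial variant of PI, if one exists, must let what it observes influence which states it considers next.

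Three questions remain. Our constant $c$ is small, and we do not know whether some schedule improves on the exponent $1/2$ of Random-Facet. We do not know whether the bound can be attained with rewards and probabilities of polynomial bit-length. Finally, the proof does not apply to adaptive rules such as Dantzig's or Zadeh's, and it would be interesting to learn how much adaptivity the construction can be made to withstand.

## References

[Avis and Friedmann, 2017] David Avis and Oliver Friedmann. An exponential lower bound for Cunningham's rule. *Mathematical Programming*, 161:271–305, 2017.

[Disser and Mosis, 2023] Yann Disser and Nils Mosis. A unified worst case for classical simplex and policy iteration pivot rules, 2023. arXiv:2309.14034.

[Disser *et al.*, 2026] Yann Disser, Georg Loho, Matthew Maat, and Nils Mosis. Lower bounds for ranking-based pivot rules. In *Proceedings of STACS 2026*. arXiv:2512.16684.

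[Fearnley, 2010] John Fearnley. Exponential lower bounds for policy iteration. In *Proceedings of ICALP 2010*, pages 551–562.

[Fearnley and Savani, 2015] John Fearnley and Rahul Savani. The complexity of the simplex method. In *Proceedings of STOC 2015*. arXiv:1404.0605.

[Friedmann, 2009] Oliver Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proceedings of LICS 2009*, pages 145–156.

[Friedmann *et al.*, 2011] Oliver Friedmann, Thomas Dueholm Hansen, and Uri Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proceedings of STOC 2011*, pages 283–292.

[Gärtner, 2002] Bernd Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3):353–381, 2002.

[Hansen and Zwick, 2026] Thomas Dueholm Hansen and Uri Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube, 2026. arXiv:2610.22546.

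[Hollanders *et al.*, 2012] Romain Hollanders, Jean-Charles Delvenne, and Raphaël M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *Proceedings of CDC 2012*, pages 5997–6002.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Utkarsh Mall, and Ritish Goyal. Batch-switching policy iteration. In *Proceedings of IJCAI 2016*.

[Ludwig, 1995] Walter Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation*, 117(1):151–155, 1995.

[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proceedings of UAI 1999*, pages 401–408.

[Matoušek, 1994] Jiří Matoušek. Lower bounds for a subexponential optimization algorithm. *Random Structures and Algorithms*, 5(4):591–607, 1994.

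[Melekopoglou and Condon, 1994] Mary Melekopoglou and Anne Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6(2):188–192, 1994.

[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proceedings of UAI 2019*.

[Valiant, 1984] Leslie G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3):363–366, 1984.

[Zhong and Ye, 2026] Han Zhong and Yinyu Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy, 2026. arXiv:2609.40147.
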